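# Screened-Gibbs: Polylogarithmically Many Exact Solves per Posterior Sample for Lipschitz Log-Concave Product Priors, Model-Drawn Data and a Constant-Accuracy Approximate Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear inverse problems with Gaussian noise and a prior with independent log-concave coordinates and Lipschitz potentials, such as the Laplace prior. We assume an approximate operator that is accurate up to a constant factor and whose data covariance can be inverted. We introduce Screened-Gibbs, a sampler that needs no warm start. For data drawn from the model, it returns a posterior sample with expected total variation error $\varepsilon$. The number of times it applies the exact operator, its adjoint and that one fixed inverse is polylogarithmic in the dimension, the signal-to-noise ratio and $1/\varepsilon$. The operator is otherwise arbitrary, and the posterior need not be smooth or strongly log-concave. For the Laplace prior, the remaining arithmetic is nearly linear in the numbers of unknowns and observations.

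## 1 INTRODUCTION

Many inverse problems ask for parameters $x\in\mathbb R^d$, with prior $p$, given data
$$y=Ax+e\in\mathbb R^{d_y},\qquad A=OF,\qquad e\sim\mathcal N(0,\sigma^2I).\tag{1}$$
Here $F$ is an expensive forward operator, such as a Helmholtz solver, and $O$ is an observation operator. We call a product with $A$ or $A^\top$ an *exact solve*. Often a cheaper operator $\tilde A=O\tilde F$ is also available.

For a standard Gaussian prior, a posterior sample is the solution of one linear system with a random right-hand side. An $\tilde F$ of constant relative accuracy preconditions this system, so logarithmically many exact solves suffice. We ask whether a comparable cost is possible for non-Gaussian priors.

Chen and Biros (2026a,b) use $\tilde F$ to build the independence samplers Latent-IMH and Proximal-IMH. Their mixing estimates are robust to small noise, but grow like $d$ times the squared operator error. They also assume strong log-concavity and access to samples from an approximate posterior. Their experiment with a Laplace prior therefore lies outside their theory.

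For that prior, the standard method is the Gibbs sampler of Park and Casella (2008), which solves a newly weighted least-squares problem at every step. The mixing bounds of Lee and Zhang (2024) and Cui and Qin (2025) for such samplers are polynomials of high degree in $d$ and $d_y$. General composite samplers are polynomial in the dimension and the condition number (Lee et al., 2021; Liu and Chewi, 2026). For smooth well-conditioned targets, $d^{o(1)}$ gradient queries suffice if computation is unrestricted (OpenAI, 2026). Barthe and Klartag (2020) prove polylogarithmic Poincaré constants for even log-concave perturbations of the Laplace measure, which covers the datum $y=0$. None of these works assumes that $y$ is drawn from (1). We do, and this assumption is essential to our proofs.

**For model-drawn data and the priors of Assumption 2.1, we make three contributions.**
➊ We show that the posterior has no flat directions, whatever $A$ is (Section 3).
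➋ We introduce Screened-Gibbs and prove that it converges from a cold start in polylogarithmically many Gaussian draws (Sections 2 and 4).
➌ We show that a single data-independent preconditioner serves for all these draws, although their weights are heavy-tailed and change at every step (Section 5).

## 2 PROBLEM SETTING AND METHODS

### 2.1 Problem setting

Fix $\kappa\ge2$, and let $\pi\propto e^{-U}$ be the posterior of (1). Write $|v|_M^2=v^\top Mv$ and
$$Q=A^\top A/\sigma^2,\qquad H=I+Q,\qquad s_i^2=(H^{-1})_{ii}\le1 .$$

**Assumption 2.1.** The prior is $\prod_ip_i(x_i)$. Each $p_i\propto e^{-V_i}$ has mean zero and variance one, and $V_i$ is $\kappa$-Lipschitz with
$$V_i(r)=b_ir+\sum_{\alpha\in i}a_\alpha|r-\beta_\alpha|,\qquad a_\alpha>0 .$$

We call the terms $\alpha$ *kinks*, and $\alpha\in i$ means that $\alpha$ belongs to coordinate $i$. There are $n\ge d$ kinks in total, and $\sum_{\alpha\in i}a_\alpha\le\kappa$. The Laplace prior has $n=d$ and $\kappa=2$.

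**Assumption 2.2.** We can apply a symmetric matrix $Z$ with $\kappa^{-1}H^{-1}\preceq Z\preceq\kappa H^{-1}$.

A *call* is a product with $A$, $A^\top$ or $Z$. We use real arithmetic, with scalar random variables at unit cost. For $\varepsilon\in(0,1)$, put $N=n\kappa(2+\|Q\|)/\varepsilon$.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, Screened-Gibbs can be run with $(\kappa\log N)^C$ calls and $(n+d_y)(\kappa\log N)^C$ further operations, where $C$ is an absolute constant. If $y$ is drawn from (1), the law $\mu_y$ of its output satisfies*
$$\mathbb E_y\|\mu_y-\pi(\cdot\mid y)\|_{\rm TV}\le\varepsilon .$$

**Corollary 2.4.** *Let $\tilde\Sigma=\sigma^2I+\tilde A\tilde A^\top$. In place of Assumption 2.2, suppose that*
$$\kappa^{-1}\tilde\Sigma\preceq\sigma^2I+AA^\top\preceq\kappa\tilde\Sigma .\tag{2}$$
*This holds for every $O$ and $\sigma$ if $\|\tilde F^{-1}F\|^2,\|F^{-1}\tilde F\|^2\le\kappa$. Then Theorem 2.3 holds with calls to $A$, $A^\top$ and $\tilde\Sigma^{-1}$.*

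*The bound on calls, with $d$ in place of $n$, also holds when the $V_i$ are convex and $\kappa$-Lipschitz but not piecewise linear. The further work is then polynomial in $d,d_y,\kappa,1/\varepsilon$ and $\log N$.*

The matrix $\tilde\Sigma$ involves neither the data nor the exact operator, so it can be factored offline.

**Conventions.** Let $\ell=\lceil C_0\kappa\log N\rceil$, where $C_0$ is a large absolute constant chosen last. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. We write $L$ for a quantity at most $\ell^C$, and $\vartheta$ for a quantity at most $(N\ell)^Ce^{-c\ell}$. All of these may change from line to line. An event holds *typically* if it fails with probability $\vartheta$. By Markov's inequality, a nonnegative variable of mean $\vartheta$ is typically at most $\vartheta$. Note that $s_i\ge N^{-1/2}$.

### 2.2 Screened-Gibbs

Let $\hat x$ be within $H$-distance one of the ridge estimate $H^{-1}A^\top y/\sigma^2$. Let $r_i\in[\ell s_i,2\ell s_i]$ be numbers that do not depend on $y$. Define a box, a set of *active* kinks and a penalty by
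$$\mathcal B=\{x:|x_i-\hat x_i|\le r_i\ \forall i\},\qquad S=\bigcup_i\{\alpha\in i:|\beta_\alpha-\hat x_i|\le2r_i\},$$
$$\omega_i=\frac1{r_i}\sum_{\alpha\in i,\ \alpha\in S}a_\alpha,\qquad \Psi(x)=\frac12\sum_i\omega_i(|x_i-\hat x_i|-r_i)_+^2 .$$
Let $U_S$ be $U$ with each inactive kink replaced by its tangent at $\hat x$. This resembles feature screening for the lasso (El Ghaoui et al., 2012). Put
$$\pi'_\zeta(x)\propto\exp\big(-U_S(x)-\tfrac t2|x-\zeta|_H^2\big),\qquad P=Q+tH .$$

For the active kinks we use the classical identity $e^{-a|X|}=\mathbb E\,e^{-wX^2/2}$, where $w=a^2/g^2$ and $g\sim\mathcal N(0,1)$. With $X_\alpha=x_i-\beta_\alpha$, a *Gibbs step* first draws independent inverse Gaussian weights $w_\alpha$ with densities proportional to
$$w^{-3/2}\exp\big(-a_\alpha^2/(2w)-wX_\alpha^2/2\big).\tag{3}$$
It then draws $x$ from the Gaussian obtained by replacing each $a_\alpha|X_\alpha|$ with $w_\alpha X_\alpha^2/2$.

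> **Algorithm 1: Screened-Gibbs**
> **Input:** data $y$ and parameters $t,k_{\rm out},k_{\rm in}$. **Output:** one sample $x$.
> 1. Compute $\hat x$, $S$ and $\omega$, and set $x\leftarrow\hat x$.
> 2. Repeat $k_{\rm out}$ times:
>    - (a) Set $x\leftarrow x-\ell^{-1}H^{-1}\nabla\Psi(x)$.
>    - (b) Draw $\zeta\sim\mathcal N(x,(tH)^{-1})$.
>    - (c) Draw $x$ from the Gaussian with all $w_\alpha=0$, and apply $k_{\rm in}$ Gibbs steps for $\pi'_\zeta$.

The numbers $1/t$, $k_{\rm out}$ and $k_{\rm in}$ are fixed powers of $\ell$. Steps (b) and (c) form a proximal sampler (Lee et al., 2021). Step (a) does nothing inside $\mathcal B$, and outside $\mathcal B$ it restores the confinement that screening removes.

## 3 EXACT POSTERIOR VS. RIDGE POSTERIOR

From now on Assumption 2.1 holds and $y$ is drawn from (1). We compare $\pi$ with the Gaussian of precision $H$. Let $f_i$ be the density of $x_i$ under $\pi$, and let $\phi_i(r)=\min\{\pi(x_i\le r),\pi(x_i>r)\}$.

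**Proposition 3.1.** *Typically, for all $i$ and $r$:*

(i) $\pi(\mathcal B^c)\le\vartheta$ *and* $\operatorname{Var}_\pi x_i\le Ls_i^2$;

(ii) $\operatorname{diag}(\omega)\preceq\ell H$;

(iii) $\phi_i(r)/L\le s_if_i(r)\le L\phi_i(r)+\vartheta$.

Part (ii) says that the active kinks supply little curvature. We also need them to supply enough in every direction. The Fisher information of $\pi$ is $Q+2\operatorname{diag}(J)$, where $J_i=\sum_{\alpha\in i}a_\alpha f_i(\beta_\alpha)$. We work with the proxy
$$h_i=\frac1{s_i}\sum_{\alpha\in i}a_\alpha\operatorname{Var}_\pi\operatorname{sgn}(x_i-\beta_\alpha).$$
By (iii), typically $h_i/L\le J_i\le Lh_i+\vartheta$.

**Theorem 3.2.** *Typically $Q+\operatorname{diag}(h)\succeq I/L$.*

Many $h_i$ can be nearly zero, and they are dependent, so concentration for independent matrices does not apply. The proof shows that a nearly flat direction would barely react, at coordinate $i$, to a change in the true value of that coordinate. It therefore could not avoid the kinks.

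## 4 MIXING OF THE INNER AND OUTER CHAINS

After whitening by $P^{1/2}$, the inner target has the form
$$\nu(z)\propto\exp\Big(-\tfrac12|z|^2+b\cdot z-\sum_\alpha c_\alpha|u_\alpha\cdot z-\beta_\alpha|\Big),\qquad|u_\alpha|=1 .\tag{4}$$
Define $\Lambda=\|\sum_\alpha c_\alpha u_\alpha u_\alpha^\top\|$. Then $c_\alpha\le\Lambda$ and $\sum_\alpha c_\alpha\le d\Lambda$.

**Theorem 4.1.** *Suppose $\Lambda\le L$. For all $b$ and $\beta$, one Gibbs step takes any law $\mu$ to a law $\mu^+$ with*
$$\mathrm{KL}(\mu^+\|\nu)\le\Big(1-\frac1{2(1+\Lambda)^2\ell^6}\Big)\mathrm{KL}(\mu\|\nu)+\vartheta .$$

As in Ascolani et al. (2024) and Ascolani and Zanella (2025), we compare a Gibbs step with a transport map. The obstacle here is that the Fisher information of (3) about $X_\alpha$ is unbounded at the kink. We remove it by generating (3) from a Gaussian observation of random precision.

**Theorem 4.2.** *With exact Gaussian draws and suitable powers of $\ell$ as parameters, the output of Algorithm 1 has expected total variation distance $\vartheta$ from the posterior.*

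## 5 GAUSSIAN DRAWS VS. EXACT SOLVES

A Gibbs step solves a system in $P$ plus a diagonal matrix whose entries can be polynomially large. Hence $Z$ alone is a poor preconditioner. However, the large weights interact only within small blocks.

**Theorem 5.1.** *In (4), suppose $\Lambda\le\ell^{-C}$ for a sufficiently large absolute $C$. Let $\hat w_\alpha=c_\alpha^2/g_\alpha^2$ with independent standard Gaussians $g_\alpha$. On the index set $\{\alpha:\hat w_\alpha\ge1\}$, let*
$$\mathcal G=(u_\alpha\cdot u_\gamma)_{\alpha\gamma}+\operatorname{diag}(1/\hat w_\alpha).$$
*Typically this set has a partition into blocks of size at most $\ell$ such that the block-diagonal part $\mathcal G_0$ of $\mathcal G$ satisfies*
$$(1-\ell^{-2})\mathcal G_0\preceq\mathcal G\preceq(1+\ell^{-2})\mathcal G_0 .\tag{5}$$

No incoherence is assumed, and the blocks may be very ill-conditioned. They can be located by sketching, which gives the following.

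**Proposition 5.2.** *Under Assumptions 2.1 and 2.2, Algorithm 1 can be simulated with $L$ calls and $(n+d_y)L$ further operations, at an expected total variation cost of $\vartheta$.*

Theorem 2.3 follows from Theorem 4.2 and Proposition 5.2, because $\vartheta\le\varepsilon$ once $C_0$ is large.

**Model problems.** Take the Laplace prior.

- In the Laplace experiment of Chen and Biros (2026a), $F$ and $\tilde F$ share eigenvectors and have eigenvalue ratios near one. Corollary 2.4 applies in every dimension.
- For subsampled Fourier data or inpainting with an orthonormal wavelet basis, $AA^\top=I$ and we can take $Z=I-A^\top A/(1+\sigma^2)$. One sample then takes nearly linear total time.
- For any dense $A$ with $d_y\le d$, one offline factorization reduces the cost to $d\,d_yL$ per sample, including for new data.

## 6 CONCLUSIONS

For Lipschitz log-concave product priors and model-drawn data, an approximate operator of constant accuracy reduces posterior sampling to polylogarithmically many exact solves. Its accuracy need not improve with the dimension, and no latent prior has to be learned.

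**Limitations.** The exponent $C$ is large and unoptimized, and we report no experiments. The method needs adjoint solves. We do not cover multimodal priors, hard constraints, or total variation priors in two or more dimensions. We make no claim for worst-case data.

## References

- Altschuler, J. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint.
- Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
- Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
- Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*
- Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*
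- Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.
- Chen, Y. and Biros, G. (2026a). Latent-IMH: Efficient Bayesian inference for inverse problems with approximate operators. arXiv:2601.20888.
- Chen, Y. and Biros, G. (2026b). Proximal-IMH: Proximal posterior proposals for independent Metropolis–Hastings with approximate operators. arXiv:2602.21426.
- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*
- Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
- Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.
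- El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Larsen, K. G., Nelson, J., Nguyen, H. and Thorup, M. (2016). Heavy hitters via cluster-preserving clustering. *FOCS*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Liu, L. and Chewi, S. (2026). A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
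- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Park, T. and Casella, G. (2008). The Bayesian lasso. *JASA*.
- Tropp, J. (2008). Norms of random submatrices and sparse approximation. *C. R. Math.*
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# APPENDIX

## APPENDIX OUTLINE

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. Corollary 2.4 is proved in C.3. We use the following standard facts.

- **(F1)** A centered log-concave variable of variance $s^2$ has density at most $1/s$ and tails $\mathbb P(|X|>r)\le e^{1-r/s}$. Its density at $r$ is at least $\min\{\mathbb P(X\le r),\mathbb P(X>r)\}/(2s)$ (Bobkov, 1999; Lovász and Vempala, 2007).
- **(F2)** For a density $e^{-U}$, the Fisher information is $\mathcal I=\mathbb E\nabla U\nabla U^\top=\mathbb E\nabla^2U$, and $\operatorname{Cov}\succeq\mathcal I^{-1}$. The marginal density in a unit direction $u$ is at most $\frac12\mathbb E|\partial_uU|\le\frac12\|\mathcal I\|^{1/2}$. If $U$ is $m$-strongly convex, then $\operatorname{Cov}\preceq I/m$ and $\mathrm{KL}(\cdot\|e^{-U})\ge\frac m2W_2^2(\cdot,e^{-U})$.
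- **(F3)** Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose mean has norm at most $m$. Its norm exceeds $r\ge m$ with probability at most $d(em/r)^{r/R}$ (Tropp, 2012).

## A PROOFS OF SECTION 3

Let $x^*$ be the true parameter and $\xi=A^\top e/\sigma^2\sim\mathcal N(0,Q)$, so that $A^\top y/\sigma^2=Qx^*+\xi$. Given $y$, the law of $x^*$ is $\pi$.

### A.1 Proof of Proposition 3.1

(i) The error of the ridge estimate is $H^{-1}(x^*-\xi)$. It is centered and log-concave, with covariance $H^{-1}$. Passing to $\hat x$ changes coordinate $i$ by at most $s_i$. By (F1), the event $|x_i^*-\hat x_i|>r_i$ has probability $\vartheta$ and contributes $\vartheta$ to $\mathbb E(x_i^*-\hat x_i)^2$. Condition on $y$ and apply Markov's inequality.

(ii) If $x^*\in\mathcal B$, then
$$\omega_i\le\omega_i^*:=r_i^{-1}\sum_{\alpha\in i}a_\alpha\mathbf 1\{|x^*_i-\beta_\alpha|\le3r_i\}.$$
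The $\omega_i^*$ are independent, and $\mathbb E\omega_i^*\le6\kappa$ by (F1). Each matrix $\omega_i^*H^{-1/2}e_ie_i^\top H^{-1/2}$ has norm at most $\kappa s_i^2/r_i\le1$. Apply (F3).

(iii) The lower bound follows from (i) and (F1). For the upper bound, let $u=H^{-1}e_i/s_i$, so that $u_i=s_i$ and $|u|_H=1$. Integration by parts gives
$$s_if_i(r)=\mathbb E_\pi[\partial_uU\,\mathbf 1\{x_i>r\}]=-\mathbb E_\pi[\partial_uU\,\mathbf 1\{x_i\le r\}].$$
Under the joint law, $\partial_uU(x^*)=\sum_ju_jV_j'(x_j^*)-u\cdot\xi$ is a sum of independent centered terms and is $C\kappa$-subgaussian. So typically $\mathbb E_\pi(|\partial_uU|-\ell^2)_+\le\vartheta$, and the bound follows. ∎

### A.2 Proof of Theorem 3.2

For $\alpha\in i$, let $\rho_\alpha=f_i(\beta_\alpha)$. Let $m$ and $\Gamma$ be the mean and covariance under $\pi$ of the vector $(\operatorname{sgn}(x_i-\beta_\alpha))_\alpha$. For $1\le M\le L$ and an integer $1\le q\le\ell$, both chosen below, put
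$$G=(Q+\operatorname{diag}(h)+I/M)^{-1},\qquad g_i=(G^{q+1})_{ii}.$$
The factors $L$ in this proof do not depend on $M$. We write $\partial_i$ for the derivative in $x_i^*$ with $\xi$ fixed.

**Step 1: moving one true coordinate to a kink.** A log-concave density has a monotone hazard rate. Hence $p_i(\beta)\mathbb P(x_i^*>r)\le p_i(r)$ for $r>\beta$, and symmetrically for $r<\beta$. Integrating $\partial_ig_i$ from $\beta_\alpha$ to $x_i^*$ therefore gives
$$p_i(\beta_\alpha)\,\mathbb Eg_i\le p_i(\beta_\alpha)\,\mathbb E[g_i\mid x_i^*=\beta_\alpha]+\mathbb E|\partial_ig_i| .$$
Since $g_i$ is a function of $y$, Bayes' rule shows that the first term on the right equals $\mathbb E[\rho_\alpha g_i]$. By (F2), $2\sum_{\alpha\in i}a_\alpha p_i(\beta_\alpha)\ge1$. Multiplying by $2a_\alpha$ and summing over all kinks, we obtain
$$\mathbb E\operatorname{tr}G^{q+1}\le2\,\mathbb E\sum_iJ_ig_i+2\kappa\,\mathbb E\sum_i|\partial_ig_i| .\tag{6}$$

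**Step 2: derivatives of $h$.** For $\gamma\in j$, integration by parts gives
$$\partial_im_\gamma=\operatorname{Cov}_\pi\big(\operatorname{sgn}(x_j-\beta_\gamma),(Qx)_i\big)=2\rho_\gamma\delta_{ij}-\sum_{\alpha\in i}a_\alpha\Gamma_{\alpha\gamma}.$$
Since $\Gamma_{\gamma\gamma}=1-m_\gamma^2$,
$$|\partial_ih_j|\le\frac{4J_i}{s_i}\delta_{ij}+\frac2{s_j}\sum_{\alpha\in i,\ \gamma\in j}a_\alpha a_\gamma|\Gamma_{\alpha\gamma}| .\tag{7}$$
By Prékopa's theorem, $-\log\int e^{-U}$ is convex in $\beta$. Its Hessian has entries $2a_\alpha\rho_\alpha\delta_{\alpha\gamma}-a_\alpha a_\gamma\Gamma_{\alpha\gamma}$. Thus $\Gamma\preceq2\operatorname{diag}(\rho/a)$, which implies
$$\sum_\alpha\frac{a_\alpha}{\rho_\alpha}\Gamma_{\alpha\gamma}^2\le2\Gamma_{\gamma\gamma}.\tag{8}$$

**Step 3: derivatives of $g$.** Work on the event of Proposition 3.1. There $J_i\le Lh_i+\vartheta$, so $Q+2\operatorname{diag}(J)\preceq LG^{-1}$. By (F2) and Proposition 3.1(i),
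$$\operatorname{diag}(J)\preceq LG^{-1},\qquad G_{ii}\le Ls_i^2 .\tag{9}$$
Let $(\lambda_k,v_k)$ be the eigenpairs of $G$ in decreasing order. Then
$$\partial_ig_i=-\sum_j\partial_ih_j\sum_{k,l}\Big(\sum_{a=1}^{q+1}\lambda_k^a\lambda_l^{q+2-a}\Big)v_k(i)v_k(j)v_l(i)v_l(j).$$
The bracket is symmetric in $k,l$ and is at most $(q+1)\lambda_k^{q+1}\lambda_l$ when $l\ge k$. Grouping each pair under its smaller index gives
$$\sum_i|\partial_ig_i|\le2(q+1)\sum_k\lambda_k^{q+1}\Xi_k,\qquad \Xi_k=\sum_{i,j}|\partial_ih_j|\,|v_k(i)v_k(j)(Y_k)_{ij}|,$$
where $Y_k=\sum_{l\ge k}y_{kl}v_lv_l^\top$ with $0\le y_{kl}\le\lambda_l$.

Fix $k$ and drop it from the notation. Since $H\preceq I+G^{-1}$, we have $YHY\preceq(1+\lambda)G$. Also $\sum_ih_iv_i^2\le1/\lambda$ and $\sum_iJ_iv_i^2\le L/\lambda$. We bound the contributions of (7) to $\Xi$.

- By (9), the first term contributes at most $4\sum_iJ_iv_i^2G_{ii}/s_i\le L/\lambda$.
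- For $\gamma\notin S$, the sign is constant on $\mathcal B$, so $|\Gamma_{\alpha\gamma}|\le\vartheta$. These terms contribute at most $M\vartheta\le1/\lambda$.
- By Cauchy–Schwarz, the terms with $\gamma\in S$ contribute at most
$$2\Big(\sum_j\sum_{\gamma\in j}\frac{a_\gamma v_j^2}{s_j}\sum_\alpha\frac{a_\alpha}{\rho_\alpha}\Gamma_{\alpha\gamma}^2\Big)^{1/2}\Big(\sum_iJ_iv_i^2\sum_j2\ell\omega_jY_{ij}^2\Big)^{1/2}.$$

In the last expression, the first bracket is at most $2/\lambda$ by (8). The second is at most $L(1+\lambda)/\lambda$ by Proposition 3.1(ii) and (9). Altogether, $\Xi\le L\sqrt{1+\lambda}/\lambda$.

**Step 4: closing the moment inequality.** For every $y$, the bound $2\|f_i\|_\infty\le\mathbb E_\pi|\partial U/\partial x_i|$ gives $4\|f_i\|_\infty^2\le Q_{ii}+2\kappa\|f_i\|_\infty$. So the integrands in (6) never exceed $(N\ell)^CM^{q+2}$. Combining (6), (9) and Step 3,
$$\mathbb E\sum_k\lambda_k^{q+1}\le L_0\,\mathbb E\sum_k\lambda_k^q\sqrt{1+\lambda_k}+M^{q+2}\vartheta,$$
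where $L_0$ is a power of $\ell$ independent of $M$ and $q$.

Take $K=8L_0^2$ and $M=4K$. For $\lambda\ge K$ we have $L_0\sqrt{1+\lambda}\le\lambda/2$. Hence $\mathbb E\operatorname{tr}G^{q+1}\le dK^{q+1}+2M^{q+2}\vartheta$, and
$$\mathbb P(\lambda_1>2K)\le d\,2^{-q-1}+2^{q+2}M\vartheta .$$
This is $\vartheta$ for $q=\lfloor c\ell\rfloor$ with $c$ small. When $\lambda_1\le2K$, we get $Q+\operatorname{diag}(h)\succeq I/(4K)$. ∎

## B PROOFS OF SECTION 4

### B.1 Supporting lemmas

In the first three lemmas, $\nu\propto e^{-U}$ has the form (4) with $\Lambda\le L$, and $X_\alpha=u_\alpha\cdot z-\beta_\alpha$.

**Lemma B.1.** *For every unit vector $u$, $\ \mathbb E_\nu(|\partial_uU|-(1+\Lambda)^2\ell)_+\le\vartheta$.*

*Proof.* We use stochastic localization (Eldan, 2013). Let $z\sim\nu$, and let $\theta_\tau$ be $\tau z$ plus an independent Brownian motion at time $\tau$. Given $\theta_\tau$, the law of $z$ is proportional to $e^{\theta_\tau\cdot z-\tau|z|^2/2}\nu$. Let $\Sigma_\tau$ be its covariance, and let $\bar f<\infty$ be the supremum of its marginal densities in unit directions.

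Its Fisher information is at most $1+\tau+2\Lambda\bar f$. So (F2) gives $4\bar f^2\le1+\tau+2\Lambda\bar f$, and hence $2\bar f\le\sqrt{1+\tau}+\Lambda$. By (F2) again,
$$0\preceq I-\tau\Sigma_\tau\preceq(1+\Lambda)^2(1+\tau)^{-1/2}I .$$
The martingale $M_\tau=\mathbb E[\partial_uU(z)\mid\theta_\tau]$ starts at zero. Its diffusion coefficient is $\operatorname{Cov}(z,\partial_uU\mid\theta_\tau)=(I-\tau\Sigma_\tau)u$. At $\tau=e^\ell$ its quadratic variation is at most $(1+\Lambda)^4(\ell+1)$, so $\mathbb E(|M_\tau|-(1+\Lambda)^2\ell)_+\le\vartheta$.

Finally,
$$\mathbb E|\partial_uU(z)-M_\tau|\le2\,\mathbb E|\partial_uU(z)-\partial_uU(\theta_\tau/\tau)|\le\vartheta,$$
because each kink separates $z$ from $\theta_\tau/\tau$ with probability at most $C(1+\Lambda)e^{-\ell/2}$. ∎

Let $\chi(a)=a-\log(1+a)$, which is at least $\frac14\min(a^2,|a|)$. Define the Bregman remainder of the kinks at $z$ by
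$$\operatorname{Br}(v)=\sum_\alpha c_\alpha\big(|X_\alpha+u_\alpha\cdot v|-|X_\alpha|-\operatorname{sgn}(X_\alpha)\,u_\alpha\cdot v\big)\ge0 .$$

Suppose $\mu$ has a positive, locally Lipschitz density and $\mathrm{KL}(\mu\|\nu)<\infty$. The optimal transport map $T(z)=z+D(z)$ from $\nu$ to $\mu$ is then a $C^1$ diffeomorphism with symmetric positive definite Jacobian (Cordero-Erausquin and Figalli, 2019). By (F2), $D\in L^2(\nu)$. Integration by parts against cutoffs gives $\mathbb E\operatorname{tr}\nabla T\le\mathbb E|T||\nabla U|$, so $\nabla D\in L^1(\nu)$. This justifies the integrations by parts below. A change of variables gives the familiar identity (see Cordero-Erausquin, 2017)
$$\mathrm{KL}(\mu\|\nu)=\mathbb E_\nu\big[\tfrac12|D|^2+\operatorname{Br}(D)+\operatorname{tr}\chi(\nabla D)\big].\tag{10}$$

**Lemma B.2.** *For a constant vector $v$ and a constant matrix $R$ with $\|R\|\le1$,*
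$$\mathbb E_\nu\operatorname{Br}(v+RD)\le C\Lambda(1+\Lambda)^2\ell\ \mathbb E_\nu\big[|v+RD|^2+\operatorname{tr}\chi(\nabla D)\big]+\vartheta .$$

*Proof.* Fix a kink, drop its index, and let a prime denote $\partial_u$. Put $g=u\cdot(v+RD)$ and $\bar g=\min(|g|,1)$. The corresponding bracket in $\operatorname{Br}$ is at most $2(|g|-|X|)_+\le2(\bar g-|X|)_++g^2$.

The function $\psi=\operatorname{sgn}(X)\big(\bar g^2-(\bar g-|X|)_+^2\big)$ is locally Lipschitz. It satisfies $|\psi|\le\bar g^2$ and
$$\psi'\ge2(\bar g-|X|)_+-2\bar g|g'| .$$
By Lemma B.1, $\mathbb E\psi'=\mathbb E[\psi U']\le(1+\Lambda)^2\ell\,\mathbb Eg^2+\vartheta$. Also $2\bar g|g'|\le g^2+2\min(g'^2,|g'|)$. So the bracket has mean at most
$$C(1+\Lambda)^2\ell\,\mathbb Eg^2+2\,\mathbb E\min(g'^2,|g'|)+\vartheta .$$

Now multiply by $c_\alpha$ and sum. First, $\sum c_\alpha g_\alpha^2\le\Lambda|v+RD|^2$. Next, split $\nabla D=D_1+D_2$ spectrally, with the eigenvalues of modulus at most one in $D_1$. Then
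$$\min(g_\alpha'^2,|g_\alpha'|)\le4|D_1u_\alpha|^2+2|u_\alpha^\top RD_2u_\alpha| .$$
Applying Cauchy–Schwarz to each eigenvector of $D_2$, the weighted sum of these terms is at most $\Lambda(4\operatorname{tr}D_1^2+2\operatorname{tr}|D_2|)\le16\Lambda\operatorname{tr}\chi(\nabla D)$. ∎

**Lemma B.3.** *Let $\Lambda\le\ell^{-2}$ and $\hat W=\sum_\alpha(c_\alpha^2/g_\alpha^2)u_\alpha u_\alpha^\top$, with independent standard Gaussians $g_\alpha$. Then $\mathbb E[\hat W(I+\hat W)^{-1}]\preceq C\Lambda I$.*

*Proof.* Cap the weights at $d^2$. This changes $\hat W$ with probability at most $\sum c_\alpha/d\le\Lambda$. For $\theta\in(0,1]$, put
$$W=\theta^2\hat W,\qquad K_\theta=(I+W)^{-1},\qquad R_\theta=I-K_\theta .$$
Let $M=\sup_\theta\|\mathbb ER_\theta\|/\theta$, which is finite because of the cap.

Fix a unit vector $v$. Let $w_\alpha$ be the weights of $W$, and let $K^\alpha$ be $K_\theta$ with the term $\alpha$ omitted. Put $\varsigma_\alpha^2=u_\alpha^\top K^\alpha u_\alpha$ and $k_\alpha=v^\top K^\alpha u_\alpha$. Since $R_\theta=K_\theta W\succeq K_\theta WK_\theta$, the Sherman–Morrison formula gives
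$$v^\top R_\theta v\le\sum_\alpha\Big[\frac{2w_\alpha}{1+w_\alpha\varsigma_\alpha^2}k_\alpha(u_\alpha\cdot v)-\frac{w_\alpha}{(1+w_\alpha\varsigma_\alpha^2)^2}k_\alpha^2\Big].$$

Integrate the term $\alpha$ over $w_\alpha$ alone, and write $I_j=\mathbb E[w/(1+w\varsigma^2)^j]$. Then $I_1\le C\theta c_\alpha/\varsigma_\alpha$. Because $\theta c_\alpha\varsigma_\alpha\le1$, we have $\mathbb P(w\varsigma^2>4)\le C\,\mathbb P(1\le w\varsigma^2\le4)$, and so $I_1\le CI_2$. Maximizing over $k_\alpha$ bounds the term by $(u_\alpha\cdot v)^2I_1^2/I_2$. Therefore
$$\|\mathbb ER_\theta\|\le C\theta\Lambda\max_\alpha\mathbb E[1/\varsigma_\alpha].$$

For $\delta\le1$ we have $\varsigma_\alpha^2\ge\delta^2(1-u_\alpha^\top R_{\theta\delta}u_\alpha)$. Markov's inequality gives $\mathbb P(\varsigma_\alpha^2<\delta^2/2)\le2M\delta$. Since $\varsigma_\alpha^{-2}\le1+nd^2$, it follows that $\mathbb E[1/\varsigma_\alpha]\le C(1+M\ell)$. Thus $M\le C\Lambda(1+M\ell)$, and so $M\le C\Lambda$. ∎

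**Lemma B.4.** *Let $\nu,\nu'$ be log-concave laws whose densities are proportional on $2\mathcal B$, the dilate of $\mathcal B$ about $\hat x$. If $\nu(\mathcal B^c)\le\delta$, then $\|\nu-\nu'\|_{\rm TV}\le C\sqrt\delta$.*

*Proof.* We may assume that $\delta$ is small. The function $m(r)=\nu'(r\mathcal B)$ is log-concave, and $m(2)/m(1)\le1/(1-\delta)$. For $r_0=\delta^{-1/2}$ this gives $m(r_0)/m(1)\le e^{2\sqrt\delta}$.

Suppose $r\ge r_0$ and $m(1)/m(r)\ge2/3$. Borell's lemma, applied to $\nu'$ conditioned on $r\mathcal B$, gives $m(r_0)/m(r)\ge1-2^{-r_0/2}$. Hence $m(1)/m(r)\ge1-C\sqrt\delta>2/3$. By continuity this holds for all $r\ge r_0$, so $\nu'(\mathcal B)\ge1-C\sqrt\delta$. The two laws agree when conditioned on $\mathcal B$. ∎

### B.2 Proof of Theorem 4.1

Let $\mu_w$ and $\nu_w$ be the laws of the weights when $z\sim\mu$ and $z\sim\nu$. By data processing, $\mathrm{KL}(\mu^+\|\nu)\le\mathrm{KL}(\mu_w\|\nu_w)$. We first show that
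$$\mathrm{KL}(\mu_w\|\nu_w)\le\tfrac12\mathrm{KL}(\mu\|\nu)+\vartheta\qquad\text{if }\Lambda\le\ell^{-3}.\tag{11}$$
By approximation and lower semicontinuity, we may assume that $\mu$ is as in (10).

**Step 1: generating the weights from Gaussian observations.** Given $X$, a weight has Laplace transform $\exp(-c\sqrt{X^2+2s}+c|X|)$, where $c=c_\alpha$. It is therefore the sum of the points of a Poisson process on $(0,\infty)$ with intensity $c(2\pi)^{-1/2}r^{-3/2}e^{-rX^2/2}\,dr$.

Draw *candidates* with intensity $\sqrt2\,c(2\pi)^{-1/2}r^{-3/2}dr$, independently of $z$. For each candidate $r$, observe $o\sim\mathcal N(X,1/(2r))$, and keep $r$ with probability $e^{-ro^2}$. Since $\mathbb Ee^{-ro^2}=2^{-1/2}e^{-rX^2/2}$, the kept points form the required process.

The total precision of these observations is distributed as $\hat w_\alpha=4c_\alpha^2/g_\alpha^2$. Put $\hat W=\sum\hat w_\alpha u_\alpha u_\alpha^\top$. Given the candidates, the kernel $\mathcal K$ from $z$ to the weights satisfies
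$$\mathrm{KL}(\mathcal K_z\|\mathcal K_{z'})\le\tfrac12|z-z'|_{\hat W}^2 .$$

**Step 2: a partial transport.** Let $R=\hat W(I+\hat W)^{-1}$ and $T_R(z)=z+RD(z)$. This map has positive Jacobian determinant. It is also injective. Indeed, $T_Rz=T_Rz'$ implies $z-z'=-\hat W(Tz-Tz')$, and monotonicity of $T$ then forces $z=z'$.

We use the shifted composition argument of Altschuler and Chewi (2023). For $z\sim\nu$, compare the pair $(T_Rz,w)$, where $w\sim\mathcal K_{Tz}$, with the pair $(z,w)$, where $w\sim\mathcal K_z$. The chain rule gives
$$\mathrm{KL}(\mu\mathcal K\|\nu\mathcal K)\le\mathrm{KL}((T_R)_\#\nu\|\nu)+\tfrac12\mathbb E|(I-R)D|_{\hat W}^2 .$$
Computing as in (10), the right side equals
$$\mathbb E\big[\tfrac12D^\top RD+\operatorname{Br}(RD)+\operatorname{tr}(R\nabla D)-\log\det(I+R\nabla D)\big].$$
By operator concavity of the logarithm, the last two terms sum to at most $\operatorname{tr}(R\chi(\nabla D))$.

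Now average over the candidates, on which $D$ does not depend. Lemmas B.2 and B.3 and identity (10) give
$$\mathrm{KL}(\mu_w\|\nu_w)\le C\Lambda\ell\,\mathrm{KL}(\mu\|\nu)+\vartheta .$$
This proves (11).

**Step 3: general $\Lambda$.** For the analysis only, observe also $\zeta\sim\mathcal N(z,I/\tau)$, where $1+\tau=(1+\Lambda)^2\ell^6$. After rescaling, $\nu(\cdot\mid\zeta)$ has the form (4) with parameter $\Lambda/\sqrt{1+\tau}\le\ell^{-3}$, and its weights are rescaled copies of the original ones. The chain rule and (11) give
$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu_w\|\nu_w)\ge\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid w,\zeta)\|\nu(\cdot\mid w,\zeta)\big)\ge\tfrac12\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid\zeta)\|\nu(\cdot\mid\zeta)\big)-\vartheta .$$
The last expectation equals $\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu_\zeta\|\nu_\zeta)$, where $\mu_\zeta,\nu_\zeta$ are the laws of $\zeta$. Since $\nu$ is 1-strongly log-concave, $\mathrm{KL}(\mu_\zeta\|\nu_\zeta)\le\frac\tau{1+\tau}\mathrm{KL}(\mu\|\nu)$ (Chen et al., 2022). The theorem follows. ∎

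### B.3 Proof of Theorem 4.2

We have $tH\preceq P\preceq2H$. On the event of Proposition 3.1(ii), whitening by $P^{1/2}$ therefore puts every $\pi'_\zeta$ in the form (4), with $\Lambda\le3\ell^2/t$. The kinks form a $d\Lambda$-Lipschitz function, so by Gaussian concentration the initial divergence in step (c) is at most $(d\Lambda)^2/2$. By Theorem 4.1 and Pinsker's inequality, we may replace step (c) by an exact draw from $\pi'_\zeta$, at total cost $\vartheta$.

Let $\pi_\zeta\propto\pi\,e^{-t|x-\zeta|_H^2/2}$. We compare the algorithm with the stationary chain
$$\bar x\sim\pi,\qquad\bar\zeta\sim\mathcal N(\bar x,(tH)^{-1}),\qquad\bar x^+\sim\pi_{\bar\zeta}.$$

**Step 1: properties of the stationary chain.** Typically $\bar x\in\mathcal B$ and $\pi_{\bar\zeta}(\mathcal B^c)\le\vartheta$. Lemma B.4 then gives $\|\pi_{\bar\zeta}-\pi'_{\bar\zeta}\|_{\rm TV}\le\vartheta$.

The pair $(y,\bar\zeta)$ is itself drawn from a model of type (1). That model has $P$ in place of $Q$ and posterior $\pi_{\bar\zeta}$. Its scales are $s_i/\sqrt{1+t}$, because $I+P=(1+t)H$. So Section 3 applies to it, with factors $L$ that do not depend on $t$.

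Let $h$ be the proxy for this model, summed over $\alpha\in S$ only. The omitted terms are $\vartheta$, and $h_i\le L\omega_i$. By Theorem 3.2, typically $P+\operatorname{diag}(h)\succeq I/L_1$ for a fixed power $L_1$ of $\ell$. Choose $t=1/(\ell L_1)$. Since $P=(1+t)Q+tI$, we obtain
$$H\preceq L\,(Q+\operatorname{diag}(h)).\tag{12}$$

**Step 2: the penalty step.** Let $x^-$ be the result of step (a), and let $\Delta=x^--\bar x$. Since $\bar x\in\mathcal B$, we have $\nabla\Psi(x)\cdot(x-\bar x)\ge2\Psi(x)$. Proposition 3.1(ii) gives $|\nabla\Psi|^2_{H^{-1}}\le2\ell\Psi$ and $\Psi(x^-)\le\Psi(x)$. Hence
$$\delta_1:=|x-\bar x|_H^2-|\Delta|_H^2\ge2\Psi(x^-)/\ell .\tag{13}$$

**Step 3: the proximal step.** Use the same noise in both chains, so that $\zeta=\bar\zeta+\Delta$. Let $D$ be the optimal displacement from $\pi'_{\bar\zeta}$ to $\pi'_\zeta$ in the norm $|\cdot|_P$. The two KL divergences between these laws sum to $t\Delta^\top H\,\mathbb ED$. One is given by (10), and the other is at least $\frac12\mathbb E|D|_P^2$ by (F2). Thus
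$$t\,\Delta^\top H\,\mathbb ED\ge t\,\mathbb E|D|_H^2+\mathcal R,\qquad\mathcal R=\mathbb E\big[|D|_Q^2+\operatorname{Br}(D)+\operatorname{tr}\chi(\nabla D)\big].$$
It follows that
$$\delta_2:=|\Delta|_H^2-\mathbb E|D|_H^2\ge\mathbb E|\Delta-D|_H^2+2\mathcal R .$$
By convexity, $2\operatorname{Br}(\Delta/2)\le\operatorname{Br}(D)+\operatorname{Br}(\Delta-D)$. Lemma B.2 with $R=-I$ now gives
$$|\Delta|_Q^2+\mathbb E\operatorname{Br}(\Delta/2)\le L\delta_2+\vartheta .$$

We bound $\mathbb E\operatorname{Br}(\Delta/2)$ from below. Each of its terms decreases if $\Delta_i/2$ is shortened to length $\eta_i=\min(|\Delta_i|/2,s_i/L)$. The terms are then bounded, so we may replace $\pi'_{\bar\zeta}$ by $\pi_{\bar\zeta}$ at cost $\vartheta$. The term $\alpha\in i$ then has mean at least $a_\alpha\eta_i^2\min_{|r-\beta_\alpha|\le\eta_i}f_i(r)$.

By Proposition 3.1(iii), $s_i|\phi_i'|\le L\phi_i+\vartheta$. Grönwall's inequality gives $\phi_i\ge\phi_i(\beta_\alpha)/e-\vartheta$ on this interval. Moreover $f_i\ge\phi_i/(Ls_i)$, and $4\phi_i(\beta_\alpha)\ge\operatorname{Var}\operatorname{sgn}(x_i-\beta_\alpha)$. Therefore
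$$|\Delta|_Q^2+\sum_ih_i\min(\Delta_i^2,s_i^2)\le L\delta_2+\vartheta .\tag{14}$$

**Step 4: contraction.** Since $\bar x\in\mathcal B$,
$$\Delta_i^2\le L\min(\Delta_i^2,s_i^2)+2(|x_i^--\hat x_i|-r_i)_+^2 .$$
Together with (12)–(14) and $h_i\le L\omega_i$, this gives $|x-\bar x|_H^2\le L(\delta_1+\delta_2)+\vartheta$. Equivalently,
$$\mathbb E|D|_H^2\le(1-1/L)\,|x-\bar x|_H^2+\vartheta .$$

All the events used concern only $y$ and the stationary chain, so this holds for every state $x$ of the algorithm. Couple the draws from $\pi'_{\bar\zeta}$ and $\pi_{\bar\zeta}$ maximally, and discard the run if they differ or if one of those events fails. Over $L$ iterations this discards probability $\vartheta$.

Initially $\mathbb E|\hat x-\bar x|_H^2\le2d+2$. After $L$ iterations, the mean squared distance on the retained event is $\vartheta$. In one more iteration, couple $\zeta$ and $\bar\zeta$ maximally. They typically agree, and then so do the outputs. ∎

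## C PROOFS OF SECTION 5

### C.1 Proof of Theorem 5.1

Property (5) passes to principal submatrices and survives adding a nonnegative diagonal. So it suffices to prove it for larger weights.

**Setup.** Let $\eta=\ell^{-6}$, and let $\theta=1/L$ be fixed in Step 4. The bound on $\Lambda$ is chosen after both. Put $w_\alpha^+=(4c_\alpha/\theta)^2/g_\alpha^2$. For $r\ge1$,
$$\mathbb P(\hat w_\alpha\ge r)\le\tfrac\theta2\,\mathbb P(w_\alpha^+\ge r).$$
We may therefore use the weights $w_\alpha^+\ge1$, each retained with probability $\theta/2$. We round them up to powers of $4$ and discard those above $4^\ell$, of which typically there are none.

A *pin* is a pair $(\alpha,j)$, standing for weight $4^j$ at $\alpha$. Let $\mathcal T$ be the random set of pins before thinning. We only consider sets of pins with distinct indices $\alpha$.

Assign to a pin the vector $(u_\alpha,2^{-j}e_\alpha)\in\mathbb R^d\oplus\mathbb R^n$, so that $\mathcal G$ is the Gram matrix of the retained pins. For a set $B$ of pins, let $\Pi_B$ be the projector onto their span. Its upper left block is
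$$R_B=W_B(I+W_B)^{-1},\qquad W_B=\sum_{(\alpha,j)\in B}4^ju_\alpha u_\alpha^\top .$$
If $B$ and $B'$ share no index, then $\|\Pi_B\Pi_{B'}\|^2\le\operatorname{tr}(R_BR_{B'})$. By Lemma B.3 and operator monotonicity,
$$\mathbb ER_{\mathcal T}\preceq(C\Lambda/\theta)I.\tag{15}$$

Define *clusters* recursively. Every singleton is a cluster. If two clusters share no index and satisfy $\|\Pi_B\Pi_{B'}\|>\eta$, their union is a cluster, provided its size is at most $2\ell$. Put
$$M=\sum_{B\text{ cluster}}\mathbb P(B\subset\mathcal T)\,R_B .$$

**Step 1: disjoint families.** We claim that typically every family $\mathcal F$ of disjoint clusters in $\mathcal T$ satisfies
$$\Big\|\sum_{B\in\mathcal F}\Pi_B\Big\|\le1+\Big\|\sum_{B\in\mathcal F}R_B\Big\|\le C\ell(\ell^2+\|M\|).\tag{16}$$
The first inequality holds because the lower right blocks have disjoint supports.

For the second, let $\|v\|_*=\max_B|R_B^{1/2}v|$, with the maximum over all clusters. There are at most $e^{C\ell^2}$ clusters, each of rank at most $2\ell$. So $\mathbb E\|g\|_*\le C\ell$ for a standard Gaussian vector $g$. By the dual Sudakov inequality (Ledoux and Talagrand, 1991), the unit ball has a $\delta$-net for $\|\cdot\|_*$ with at most $\exp(C(\mathbb E\|g\|_*)^2/\delta^2)$ points.

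For a net point $v$, the clusters with $|R_B^{1/2}v|\ge\delta$ have probabilities summing to at most $\|M\|/\delta^2$. The probability that $\mathcal T$ contains $m$ disjoint such clusters is at most $(\|M\|/\delta^2)^m/m!$. Take $m=\lceil C(\ell^2+\|M\|)/\delta^2\rceil$, and apply a union bound over the net and over dyadic $\delta\in[1/(2n),1]$. Typically, then, for every unit $v$ and every such $\delta$, at most $m$ members of $\mathcal F$ have $|R_B^{1/2}v|\ge2\delta$. Summing over $\delta$ gives (16).

**Step 2: $\|M\|\le1$.** Call a cluster $B\subset\mathcal T$ *isolated* if $\|\Pi_B\Pi_{\mathcal T\setminus B}\|\le\eta$. By independence and (15),
$$\mathbb E[\operatorname{tr}(R_BR_{\mathcal T\setminus B})\mid B\subset\mathcal T]\le C\ell\Lambda/\theta\le\eta^2/2 .$$
So, given $B\subset\mathcal T$, the cluster is isolated with probability at least $1/2$. Hence $M\preceq2\,\mathbb E\sum_{B\text{ isolated}}R_B$.

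By induction on its construction, any cluster in $\mathcal T$ is either contained in a given isolated cluster or disjoint from it. Distinct isolated clusters are therefore disjoint, and (16) applies to them. Also $\sum\Pi_B\preceq\|\sum\Pi_B\|\,\Pi_{\mathcal T}$. Taking upper left blocks and expectations, and using the trivial bound $n$ when (16) fails, we get
$$\|M\|\le C\ell(\ell^2+\|M\|)\Lambda/\theta+\vartheta .$$
For $\Lambda$ small enough this gives $\|M\|\le1$.

**Step 3: small blocks.** Every cluster has $\operatorname{tr}R_B\ge1/2$, so $\sum_B\mathbb P(B\subset\mathcal T)\le2d$. Retain each pin with probability $1/2$. The probability that a cluster of size greater than $\ell$ survives is at most $2d\,2^{-\ell}$.

Starting from singletons, merge two sets whenever $\|\Pi_B\Pi_{B'}\|>\eta$. Typically this ends with a partition into clusters of size at most $\ell$. Choose an orthonormal basis for the span of each, and let $I+\mathcal E$ be the Gram matrix of all these basis vectors. The matrix $\mathcal E$ has zero diagonal blocks and entries at most $\eta$ in modulus. By (16), $\|\mathcal E\|\le C\ell^3$.

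**Step 4: thinning.** Now retain each pin with probability $\theta$. The clusters that keep a pin are contained in an independent sample of clusters with rate $\delta=\theta\ell$.

We use Theorem 1.1 of Tropp (2008). Let $Y$ be a Hermitian matrix of order at most $n$ with zero diagonal, and let $\ell\ge\max(2,2\log n)$. Then a random principal submatrix $Y'$ of rate $\delta$ satisfies
$$(\mathbb E\|Y'\|^\ell)^{1/\ell}\le C\big(\ell\max_{ij}|Y_{ij}|+(\sqrt{\delta\ell}+\delta)\|Y\|\big).$$
This extends to non-Hermitian $Y$ by taking Hermitian and skew-Hermitian parts.

Split $\mathcal E$ into at most $\ell^2$ matrices indexed by clusters, according to the positions of the row and column within their clusters. By Markov's inequality, the restriction of $\mathcal E$ to the sample typically has norm at most $C\ell^2(\ell\eta+\ell^4\sqrt\theta)$. For $\theta=\ell^{-18}$ this is at most $\ell^{-2}$. This proves (5) for the sampled clusters, and hence for the retained pins. ∎

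### C.2 Proof of Proposition 5.2

We repeatedly use Richardson iteration. Given a symmetric operator within a factor $L$ of $\mathcal M^{-1}$, it produces in $L\log(1/\delta)$ steps a symmetric operator within a factor $1\pm\delta$ of $\mathcal M^{-1}$. This solves systems in $H$, and it lets us assume that $Z$ is within a factor two of $H^{-1}$. The radii $r_i$ are typically obtained from the empirical variances of $C\ell$ draws from $\mathcal N(0,H^{-1})$.

**Step 1: reduction to large weights.** A Gibbs step has precision
$$\mathcal M=P+\sum_i\sum_{\alpha\in i,\ \alpha\in S}w_\alpha e_ie_i^\top .$$
Given the current state, the weights are independent. By (3), they are stochastically dominated by $a_\alpha^2/g_\alpha^2$, so typically all are at most $e^\ell$.

For active $\alpha\in i$, put $u_\alpha=Z^{1/2}e_i/\sqrt{Z_{ii}}$ and $c_\alpha=\tau a_\alpha\sqrt{Z_{ii}}$. By Proposition 3.1(ii), we can choose $\tau=1/L$ so that Theorem 5.1 applies. Call $\alpha$ *strong* if $\tau^2w_\alpha r_i^2\ge8\ell^2$. This implies $\tau^2w_\alpha Z_{ii}\ge1$.

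The other weights are at most $L/s_i^2$, and $\mathbb E\min(w_\alpha,L/s_i^2)\le La_\alpha/s_i$. By (F3) and Proposition 3.1(ii), their contribution to $\mathcal M$ is typically at most $LH$.

Let $E$ have one column $e_i$ for each strong $\alpha\in i$. Then $\mathcal M$ is within a factor $L$ of $Z^{-1}+\tau^2E\operatorname{diag}(w)E^\top$. The inverse of this matrix is
$$Z-ZE\,\mathcal G^{-1}E^\top Z,\qquad\mathcal G=E^\top ZE+\operatorname{diag}(\tau^{-2}w^{-1}).$$
Since the weights are at most $e^\ell$, it suffices to apply $\mathcal G^{-1}$ with relative accuracy $e^{-C\ell}$. So we only need a preconditioner for $\mathcal G$.

Up to diagonal scaling, $\mathcal G$ is a principal submatrix of the matrix in Theorem 5.1 plus a nonnegative diagonal. It therefore typically satisfies (5) for a *hidden* partition.

**Step 2: finding the blocks.** A product with $\mathcal G$ needs one product with $Z$. For standard Gaussian vectors $g,g',g''$, the vector
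$$E^\top Z(g+A^\top g'/\sigma)+\operatorname{diag}(\tau^{-1}w^{-1/2})g''$$
has covariance within a factor two of $\mathcal G$.

We also use a heavy-hitters sketch (Charikar et al., 2002; Larsen et al., 2016). For any $\delta=1/L$ there is a random matrix $\Phi$ with $L$ rows with the following property. For each fixed $v$, one typically recovers from $\Phi v$, in $L$ operations, a sparse vector within $\delta|v|$ of $v$ in the maximum norm.

Start from singletons, and repeat the following $\ell$ times.

1. Draw $C\ell$ fresh Gaussian vectors as above. Their empirical covariances on the current blocks form a matrix $\hat{\mathcal G}$, typically within an absolute factor of the current block-diagonal part of $\mathcal G$.
2. Let $Y=\hat{\mathcal G}^{-1/2}\mathcal G\hat{\mathcal G}^{-1/2}$. Compute $Y\Phi^\top$ for a fresh $\Phi$, and estimate every row of $Y$ with entrywise error $\ell^{-2}$.
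3. Merge blocks joined by an estimate of modulus greater than $(C_1+1)\ell^{-2}$.

While the current partition refines the hidden one, (5) shows that $\|Y\|\le C\ell$, so the required accuracy is attainable. It also shows that entries joining different hidden blocks are at most $C_1\ell^{-2}$, for an absolute $C_1$. Thus no merge crosses hidden blocks.

Each hidden block has at most $\ell$ elements, so it goes through a round with no merge. In that round, all entries between its current sub-blocks are $O(\ell^{-2})$. Its Gram matrix is then within a factor $1\pm C/\ell$ of the block-diagonal part given by these sub-blocks. Later merges preserve this up to a change of $C$.

A final empirical covariance is therefore within an absolute factor of $\mathcal G$. Its blocks have size at most $\ell$, so it can be inverted in $nL$ operations. The whole construction uses $L$ calls and $(n+d_y)L$ operations. We abort if a block exceeds size $\ell$, so this cost bound holds on every run.

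**Step 3: inexact draws.** Every Gaussian draw has the form $\mathcal M^{-1}(v+\xi)$, where $\mathcal M$ is its precision and $\xi\sim\mathcal N(0,\mathcal M)$ costs one call. In the exact run, $\|\mathcal M\|\le e^{2\ell}$ and $|v+\xi|\le e^{C\ell}$ typically. For the states and centers entering $v$, this follows from the distance bound in B.3 and Markov's inequality.

Solve each system to Euclidean error $e^{-6\ell}$, and add $\mathcal N(0,e^{-6\ell}I)$ noise. The error of step (a) is included in the following draw of $\zeta$. The added noise reduces the effect of the solver error to $\vartheta$ in total variation, and it changes the Gaussian itself by $\vartheta$. Summing over the $L$ draws proves the proposition. ∎

### C.3 Proof of Corollary 2.4

If $K=\tilde F^{-1}F$, then $AA^\top=\tilde AKK^\top\tilde A^\top$. This gives the sufficient condition for (2). Next,
$$H^{-1}=I-A^\top(\sigma^2I+AA^\top)^{-1}A .$$
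Replace the inner inverse by Richardson iteration, preconditioned by $\tilde\Sigma^{-1}$, with relative accuracy $1/(2N)$. This takes $O(\kappa^2\log N)$ calls. The error has norm at most $1/(2N)$, while $H^{-1}\succeq I/N$. So the resulting $Z$ satisfies Assumption 2.2.

For general $V_i$, interpolate linearly on a grid of mesh $(\varepsilon/(d\kappa))^C$ over $|r|\le C\log(d\kappa/\varepsilon)$, and extend linearly outside. By (F1) and convexity, the new product prior is within $\varepsilon/4$ of $p$ in total variation, and its variances lie in $[1/2,2]$. It has polynomially many kinks. Centering and rescaling its coordinates changes $\kappa$, including in (2), by a constant factor.

The two joint laws of $(x,y)$ are within $\varepsilon/4$ of each other. Hence the laws of $y$ are within $\varepsilon/4$, and the two posteriors are within $\varepsilon/2$ on average. Apply the first part with error $\varepsilon/4$. ∎
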